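# Exact and Shortest Conformal Prediction Sets under Sample Selection: Unknown Selection Rates, Covariates, and Violations of Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatment affects whether an outcome is recorded, the treated outcomes of always-selected units are only partially identified. Conformalized Lee inference predicts these outcomes, but its guarantee has an error term when the selection rates are estimated. Its calibration also ignores covariate information about selection and requires monotonicity. This paper removes all three restrictions. The proposed prediction set has marginal coverage at least $1-\alpha$ at every sample size, for arbitrary fitted models, unknown selection rates, and any prescribed bound on the share of defiers. We derive a one-dimensional formula for the smallest average size of a valid set. The formula bounds every procedure, including those that know the observed distribution. Our procedure attains it asymptotically whenever the fitted models are consistent, and its excess size has the minimax rate over Hölder classes. The optimal size can be an arbitrarily small fraction of the size required by the Lee ambiguity set.

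## 1 Introduction

A randomized training program can change both wages and employment, and wages are recorded only for the employed. An individual wage effect is then meaningful for people who would be employed under either assignment. Under the monotonicity condition of Lee (2009), every selected control belongs to this always-selected group. Its members among the selected treated units cannot be recognized, although their share $\pi$ is identified.

Lee (2026) turns this structure into a prediction method. His procedure runs split-conformal prediction on the treated-selected sample at miscoverage level $\alpha\widehat\pi$. His Theorem 1 shows that coverage, conditional on the training data and all selection indicators, is at least
$$
1-\alpha-\widehat\Delta,\qquad \widehat\Delta\le\frac{\alpha}{\pi}(\widehat\pi-\pi)_+ .
$$
To guarantee the nominal level, he replaces $\pi$ with a lower confidence bound and spends part of $\alpha$ on that bound. His optimality result compares cutoffs of one fixed score and uses only aggregate selection rates. He leaves two problems open: shortening the sets with the full observed distribution, and allowing violations of monotonicity. This paper removes the error term and solves both problems.

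The first main result is a finite-sample coverage theorem (Theorem 1). A parameter $\gamma\in[0,1]$ bounds the fraction of selected controls who would not be selected under treatment. Thus $\gamma=0$ is monotone selection, and $\gamma=1$ imposes no restriction. For every $\gamma$, our set has marginal coverage at least $1-\alpha$, although no selection probability is known and every fitted model may be wrong. The procedure estimates how much treated-selected probability it can afford to miss. Miscoverage is bounded linearly in this budget, so positive and negative estimation errors cancel.

The second main result determines how short a valid set can be (Theorem 2). Under monotone selection, the smallest average length is
$$
\sup_{\lambda>0}\frac1\lambda\left(\mathbb E\left[\min\left\{1,\int\min\Big(\lambda,\frac{p(y\mid X)}{\pi(X)}\Big)dy\right\}\,\middle|\,S(0)=1\right]-\alpha\right).
$$
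Here $p(y\mid x)$ is the treated-selected outcome density, $\pi(x)$ is the conditional always-selected share, and $S(0)$ indicates selection under control. Theorem 2 gives the formula for every $\gamma$. Neither randomization nor use of the observed control outcome can improve on it.

The third main result shows that this size is attainable with exact coverage (Theorem 3). The excess size is controlled by the $L^1$ error of the fitted models, without a margin condition. The resulting rate is minimax over Hölder classes (Corollary 1). We also show that, with atomless covariates, a procedure valid under conditional monotonicity of unknown direction must be valid without any monotonicity (Proposition 4). The case $\gamma=1$ therefore settles that model too.

Section 2 describes the model and its worst-case coverage. Section 3 gives the procedure and the main results. All proofs are in the appendix. The paper is theoretical and reports no numerical study.

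### 1.1 Related Work

**Sample selection and Lee bounds.** Trimming bounds go back to Horowitz and Manski (1995), Zhang and Rubin (2003), and Lee (2009). Semenova (2025) lets the direction of monotonicity depend on covariates. Semenova, Khandamiryan and Korobka (2026) obtain sharp bounds on average effects under an aggregate cap on defiers. They combine a shadow price with the identity of Rockafellar and Uryasev (2000). Our Proposition 1 adapts that duality to miscoverage, and we do not claim it as a new identification principle. The idea that fitted dual variables give valid bounds under misspecification is due to Ji, Lei and Spector (2023). These papers study population parameters, whereas we study finite-sample prediction.

**Conformal prediction under partial identification.** The closest work is Lee (2026). Jin, Ren and Candès (2023) treat general likelihood ratio bounds, with a coverage error when those bounds are estimated. Lee, Dobriban and Tchetgen Tchetgen (2026) use instruments for outcomes missing not at random. Their coverage is exact for oracle procedures and approximate for the feasible one.

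**Finite-sample calibration.** We use the rank argument of Vovk, Gammerman and Shafer (2005) and a padding term in the spirit of conformal risk control (Angelopoulos et al., 2024). Yeh et al. (2025) also fix a Rockafellar–Uryasev variable before calibration. The add-one device in Proposition 2 is familiar from Storey, Taylor and Siegmund (2004). Proposition 4 uses the resampling argument of Barber (2020).

**Shortest prediction sets.** Density level sets are optimal for a single known distribution (Lei and Wasserman, 2014). Yang and Jin (2026) treat finitely many distributions. Here the family of targets is infinite, and none of its members need be observable. Min et al. (2026) show that randomly reporting empty sets can reduce average length, and they warn against the practice. Section 3.2 explains the role of empty sets under sample selection.

## 2 Setup, Compatible Distributions, and Predictive Target

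Let $W=(X,S(0),S(1),Y(0),Y(1))$ collect the covariates, binary potential selection indicators, and potential outcomes of a unit. Covariates and outcomes lie in Borel sets $\mathcal X\subseteq\mathbb R^q$ and $\mathcal Y\subseteq\mathbb R$. The study units $W_1,\dots,W_n$ and a target unit $W$ are independent with a common latent law. For a study unit with assignment $D_i$, we observe $X_i$, $S_i=S_i(D_i)$, and $Y_i=Y_i(D_i)$ if $S_i=1$. Write
$$
p_d=\Pr\{S(d)=1\},\qquad s_d(x)=\Pr\{S(d)=1\mid X=x\},\qquad \mathcal A=\{S(0)=S(1)=1\}.
$$

**Assumption 1 (Random assignment).** The assignments and sample splits are independent of $(W_1,\dots,W_n,W)$.

We condition on the assignments and splits throughout.

**Assumption 2 (Bounded defier share).** We have $p_0>0$ and, for a given $\gamma\in[0,1]$,
$$
\Pr\{S(0)=1,\ S(1)=0\}\le\gamma p_0 .
$$

When $\gamma=0$, let $\pi=p_0/p_1$ and let $P$ be the law of $(X,Y(1))$ given $S(1)=1$. The Lee ambiguity set of Lee (2026) is $\mathcal Q(P,\pi)=\{Q\ll P:dQ/dP\le1/\pi\}$.

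Fix $\alpha\in(0,1)$. A *procedure* measurably maps the observed sample, independent random numbers, and the target's $(X,Y(0))$ to a set $\widehat C\subseteq\mathcal Y$.

**Definition 1 (Validity).** A procedure is valid at a latent law if
$$
\mathbb E\big[S(0)S(1)\big(\mathbf 1\{Y(1)\notin\widehat C\}-\alpha\big)\big]\le0. \tag{1}
$$

If $\Pr(\mathcal A)>0$, this says that $\Pr\{Y(1)\in\widehat C\mid\mathcal A\}\ge1-\alpha$. The shifted set $\widehat C-Y(0)$ covers the individual effect $\tau=Y(1)-Y(0)$ on the same event.

### 2.1 Worst-Case Coverage Given the Full Observed Distribution

Let $\mathcal I_\gamma$ contain the latent laws that satisfy Assumption 2 and reproduce the true law of $(X,S(d),S(d)Y(d))$ for each $d\in\{0,1\}$. A *rule* is a measurable function $c:\mathcal X\times\mathcal Y\to[0,1]$, read as the probability of including $y$ at $x$. Its worst-case excess miscoverage is
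$$
R(c)=\sup_{\mathcal I_\gamma}\mathbb E\big[S(0)S(1)\{1-\alpha-c(X,Y(1))\}\big].
$$
For $\beta\in[0,\alpha]$ and measurable $u:\mathcal X\to[0,1]$, put $\alpha_\beta=\alpha-\gamma(\alpha-\beta)$ and
$$
\begin{aligned}
\theta(\beta,u)&=\mathbb E\big[S(0)\{\alpha_\beta-u(X)\}\big]-\mathbb E\big[\{1-S(1)\}\{\beta-u(X)\}_+\big],\\
\Psi(\beta,u,c)&=\mathbb E\big[S(1)\{1-u(X)-c(X,Y(1))\}_+\big]-\theta(\beta,u).
\end{aligned}\tag{2}
$$
Each expectation in (2) involves only one arm. The function $\Psi$ is jointly convex in the triple $(\beta,u,c)$.

**Proposition 1 (Dual form of worst-case coverage).** *Under Assumption 2, every rule satisfies*
$$
R(c)=\min_{\beta,u}\Psi(\beta,u,c).
$$
*The supremum defining $R(c)$ is attained at a law under which $Y(0)$ is independent of $(S(0),S(1),Y(1))$ given $X$. If $\gamma=0$, one may take $\beta=0$.*

In the procedure below, $u(x)$ is the probability of reporting an empty set at $x$. The cost of doing so is measured in the control arm, and the remaining misses are measured in the treated arm. The quantity $\theta$ is the budget left for those misses, and $\alpha-\beta$ is the shadow price of a defier.

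## 3 Counterfactual Prediction with Unknown Selection Probabilities

### 3.1 Budgeted Split-Conformal Algorithm

Split all units, selected or not, into training and calibration folds. Let $I_d$ be the calibration units in arm $d$, with $N_d=|I_d|\ge1$. Put
$$
N=\min(N_0,N_1),\qquad \epsilon_N=\sqrt{\log(N/\alpha)/N}.
$$
The training information $\mathcal G$ determines $\beta\in[0,\alpha]$, a function $u:\mathcal X\to[0,1]$, and a real score $V(x,y,\zeta)$. The last argument permits randomized scores. Each calibration unit and the target receive independent uniform variables $\xi$ and $\zeta$ on $(0,1)$.

**Algorithm 1 (Budgeted conformal prediction).**

1. Set $\iota=0$ if $\beta=0$ and $u\equiv0$, and $\iota=1$ otherwise. Compute
$$
\widehat\theta=\frac1{N_0}\sum_{i\in I_0}S_i\{\alpha_\beta-u(X_i)\}-\frac1{N_1+1}\sum_{i\in I_1}(1-S_i)\{\beta-u(X_i)\}_+-\frac{\iota}{N}. \tag{3}
$$
2. Call $i\in I_1$ *retained* if $S_i=1$ and $\xi_i>u(X_i)$. For retained units, compute $V_i=V(X_i,Y_i,\zeta_i)$.
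3. Let $J=\lfloor(N_1+1)\widehat\theta_+\rfloor$, and let $\widehat t$ be the $J$th largest retained score. Use $+\infty$ if $J=0$, and $-\infty$ if fewer than $J$ units are retained.
4. Set $\eta=0$ if $\beta=0$, and $\eta=2\epsilon_N+1/N$ otherwise. If $\widehat\theta<\eta$, output $\widehat C(x)=\mathcal Y$. Otherwise output
$$
\widehat C(x)=\{y:\ \xi>u(x),\ V(x,y,\zeta)\le\widehat t\,\}. \tag{4}
$$

**Theorem 1 (Exact finite-sample coverage).** *Suppose Assumptions 1 and 2 hold and $\Pr(\mathcal A)>0$. For all $N_0,N_1\ge1$ and every $\mathcal G$-measurable choice of $(\beta,u,V)$,*
$$
\Pr\{Y(1)\in\widehat C(X)\mid\mathcal A,\mathcal G\}=\Pr\{\tau\in\widehat C(X)-Y(0)\mid\mathcal A,\mathcal G\}\ge1-\alpha .
$$

The main issue in the proof is that the estimated budget can be negative. Truncating it at zero creates an upward bias, which step 4 and the padding in (3) must offset.

For a direct comparison with Lee (2026), take $\gamma=\beta=0$ and $u\equiv0$. Let $M_d$ count the selected units among the $N_d$ units in arm $d$. Then $J=\lfloor(M_1+1)\alpha\widetilde\pi\rfloor$, where
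$$
\widetilde\pi=\frac{M_0}{N_0}\cdot\frac{N_1+1}{M_1+1}.
$$
This special case is Lee's cutoff with an add-one estimate of the share.

**Proposition 2 (The add-one share).** *Suppose Assumptions 1 and 2 hold with $\gamma=0$.*

*(i) Compute $\widetilde\pi$ from the whole sample. The algorithm of Lee (2026), run with any share $\widehat\pi\le\min(1,\widetilde\pi)$, has unconditional coverage at least $1-\alpha$.*

*(ii) The Clopper–Pearson share of Lee (2026), with tail probabilities $\delta_0,\delta_1\le1/3$, never exceeds $\widetilde\pi$.*

*(iii) Fix $(P,p_0,p_1)$ and a score $V(x,y)$ with an atomless law under $P$. For some monotone latent law with these quantities, Algorithm 1 with $\beta=0$ and $u\equiv0$ has coverage at most*
$$
1-\alpha+\frac{3}{(1-\alpha)Np_0}.
$$

Thus the add-one set lies inside the Clopper–Pearson set on every sample. The deduction of $\delta_0+\delta_1$ from the latter's guarantee is also unnecessary.

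Theorem 1 averages over the calibration selection indicators, whereas Lee (2026) conditions on them. This averaging is needed. Suppose that, for some selection counts, his algorithm uses the $k$th smallest of $m$ scores with $k\le m$. Under the law constructed for part (iii), its conditional miscoverage is $\mathbb E\min(B/\pi,1)$ with $B\sim\mathrm{Beta}(m+1-k,k)$. This tends to one as $\pi\to0$, while those counts keep positive probability whenever $0<p_0\le p_1<1$.

### 3.2 Population Optimality over All Procedures

Measure sets by a $\sigma$-finite measure $\Lambda$ on $\mathcal Y$, such as length. Sets are reported for selected controls, so we define
$$
L(c)=\frac1{p_0}\mathbb E\Big[s_0(X)\int c(X,y)\,\Lambda(dy)\Big].
$$
Likewise, $L(\widehat C)$ is the mean of $\Lambda(\widehat C)$ over a target with $S(0)=1$ and its random numbers, with everything else held fixed.

**Assumption 3 (Density and a nonempty stratum).** There is a function $f$ such that $\Pr\{S(1)=1,Y(1)\in dy\mid X=x\}=f(x,y)\Lambda(dy)$, and
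$$
\kappa=\max\big\{(1-\gamma)p_0,\ \mathbb E\{s_0(X)+s_1(X)-1\}_+\big\}>0 .
$$

The number $\kappa$ is a lower bound on $\Pr(\mathcal A)$. Its positivity is automatic when $\gamma<1$. For $\lambda>0$, define
$$
K_\lambda(x)=\int\min\{\lambda s_0(x),f(x,y)\}\,\Lambda(dy)
$$
and, suppressing the argument $X$,
$$
G(\lambda)=\mathbb E\min(s_0,K_\lambda)-\alpha p_0+\alpha\min\Big\{\gamma p_0,\ \mathbb E\min\{(s_0-K_\lambda)_+,\,1-s_1\}\Big\}.
$$
Let $r_{\lambda,\beta}=(\beta,u,c)$ be the triple with
$$
u(x)=\begin{cases}1,&K_\lambda\ge s_0,\\ \beta,&s_0+s_1-1\le K_\lambda<s_0,\\ 0,&K_\lambda<s_0+s_1-1,\end{cases}
\qquad c(x,y)=\{1-u(x)\}\mathbf 1\{f(x,y)>\lambda s_0(x)\}. \tag{5}
$$

**Theorem 2 (Smallest valid size).** *Suppose Assumptions 1–3 hold, and let $L^*=\inf\{L(c):R(c)\le0\}$.*

*(i) For each $\lambda>0$, the minimum of $\lambda p_0L+\Psi$ over all triples is $G(\lambda)$. It is attained at $r_{\lambda,0}$ or $r_{\lambda,\alpha}$. Moreover, $G$ is nondecreasing, $G(0+)=-\alpha\kappa$, and*
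$$
L^*=\sup_{\lambda>0}\frac{G(\lambda)}{\lambda p_0}<\infty .
$$

*(ii) Consider any procedure that is valid throughout $\mathcal I_\gamma$. It may randomize, use $Y(0)$, and know the observed distribution. At every sample size,*
$$
\mathbb E\min\{L(\widehat C),1/\lambda\}\ge\frac{G(\lambda)}{\lambda p_0}\qquad\text{for all }\lambda>0 .
$$
*Hence $\mathbb E L(\widehat C)\ge L^*$, and no sequence of such procedures satisfies $L(\widehat C_n)\le l+o_p(1)$ with $l<L^*$.*

Formula (5) ranks outcomes by $f(x,y)/s_0(x)$. Under monotonicity this ratio is $p(y\mid x)/\pi(x)$, which gives the expression in the introduction. The next result shows what the full observed distribution adds to the Lee ambiguity set.

**Proposition 3 (Value of the full observed distribution).** *Let $\gamma=0$.*

*(i) For a nonrandom set $C(x)$, let $b_C(x)=\Pr\{S(1)=1,Y(1)\notin C(x)\mid X=x\}$. Its worst-case miscoverage over $\mathcal I_0$ is $\mathbb E\min(s_0,b_C)/p_0$.*

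*(ii) Let $\Lambda$ be length, $\alpha\le1/2$, and $w\in(0,1)$. There is a monotone latent law with $L^*\le w$ at which every prediction set with coverage $1-\alpha$ over $\mathcal Q(P,\pi)$ has expected size at least $\alpha/2$.*

Over $\mathcal Q(P,\pi)$, the worst-case miscoverage is $\min(1,\mathbb E b_C/p_0)$ (Lee, 2026, Proposition 3). The two worst cases differ only if $b_C>s_0$ on a set of positive probability, where $C$ guarantees no conditional coverage. For nonrandom sets, any gain from the smaller identified region therefore requires giving up on some covariate values. In particular, the conditional $1-\alpha\pi(x)$ quantile rule has $b_C\le\alpha s_0$ and cannot realize this gain. An analyst who rejects such a trade can take $u\equiv0$ in Theorem 1.

### 3.3 Attaining the Optimal Size

Divide the training fold into a fitting part and a tuning part, with at least $N$ tuning units in each arm. The fitting part gives estimates $\widehat s_0\in[0,1]$ and $\widehat f\ge0$. Put $\widehat s_1=\min(1,\int\widehat f\,d\Lambda)$. With the estimates held fixed, define
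$$
\mathcal E=\mathbb E|\widehat s_0(X)-s_0(X)|+\mathbb E\int|\widehat f(X,y)-f(X,y)|\,\Lambda(dy).
$$
Write $\ell=p_0L=\mathbb E[S(0)\int c(X,y)\Lambda(dy)]$. Let $\widehat\ell$ and $\widehat\Psi$ replace each expectation by the tuning average in the relevant arm.

**Algorithm 2 (Training step).**

1. For $\lambda_j=j/N$, $j=1,\dots,N^2$, form the triples (5) with $\beta\in\{0,\alpha\}$ from $(\widehat s_0,\widehat s_1,\widehat f)$. Let $r_j$ be the one with the smaller value of $\lambda_j\widehat\ell+\widehat\Psi$.
2. Find the largest $j$ with $\widehat\Psi(r_j)\le-7\epsilon_N$. If there is none, set $r=(0,0,1)$. If $j=N^2$, set $r=r_j$. Otherwise set $r=\omega r_j+(1-\omega)r_{j+1}$, where
$$
\omega\widehat\Psi(r_j)+(1-\omega)\widehat\Psi(r_{j+1})=-7\epsilon_N .
$$
3. Write $r=(\beta,u,c)$. Run Algorithm 1 with $\beta$, $u$, and $V(x,y,\zeta)=\zeta\{1-u(x)\}-c(x,y)$.

Theorem 1 covers the resulting set whatever the quality of the estimates.

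**Theorem 3 (Oracle inequality for size).** *Suppose Assumptions 1–3 hold. Choose $\lambda_0\in(0,1]$ with $G(\lambda_0)\le-\alpha\kappa/2$, and put $\delta_N=4\mathcal E+13\epsilon_N$. If $N\ge2/\lambda_0$ and $\delta_N\le\alpha\kappa/2$, then, given the fitting part, with probability at least $1-5/N$,*
$$
L(\widehat C)\le L^*+\frac2{\lambda_0}\Big(\frac{\delta_N}{p_0}+\frac{L^*}{N}\Big).
$$
*In particular, $L(\widehat C)\le L^*+o_p(1)$ whenever $N\to\infty$ and $\mathcal E\overset p\to0$.*

Such a $\lambda_0$ exists by Theorem 2(i), and the algorithm does not use it.

For a rate statement, let $\mathcal X=[0,1]^q$ and $\mathcal Y=[0,1]$, and let $\Lambda$ be length. Fix $\nu,\kappa_0\in(0,1]$. Let $\mathcal M$ contain the laws satisfying Assumptions 2 and 3 for which $X$ is uniform, $\kappa\ge\kappa_0$, and $s_0$ and $f$ are $\nu$-Hölder with constant one. Suppose each arm has $3N$ units, divided equally among fitting, tuning, and calibration.

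**Corollary 1 (Minimax excess size).** *There are positive constants $C_1,C_2$, depending only on $(\alpha,\nu,q,\kappa_0)$, with the following properties. Algorithm 2 with histogram estimates satisfies*
$$
\sup_{\mathcal M}\{\mathbb EL(\widehat C)-L^*\}\le C_1N^{-\nu/(2\nu+q+1)} .
$$
*For every procedure valid on $\mathcal M$, this supremum is at least $C_2N^{-\nu/(2\nu+q+1)}$.*

Our procedure is also valid outside $\mathcal M$, so distribution-free coverage costs nothing in this rate.

### 3.4 Monotonicity of Unknown Direction

Following Semenova (2025), call a law *conditionally monotone* if, for almost every $x$, one of the inequalities $S(1)\ge S(0)$ and $S(1)\le S(0)$ holds almost surely given $X=x$. This condition identifies $\Pr(\mathcal A)$. With atomless covariates, however, it gives no help in finite-sample prediction.

**Proposition 4 (Conditional monotonicity cannot be exploited).** *Under Assumption 1, a procedure that is valid at every conditionally monotone law is valid at every latent law whose covariate distribution is atomless.*

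For atomless covariates, Theorem 2 with $\gamma=1$ therefore bounds the size of all such procedures. Under Assumption 3, Theorem 3 attains that bound.

## 4 Conclusion

The nominal coverage of conformalized Lee inference can be guaranteed without knowing the selection rates. The guarantee extends to covariate-dependent calibration and to any bound on the defier share. With consistent fitted models, the same procedure reaches the smallest size available to any valid method.

The guarantees are marginal, and the shortest sets can be empty for some units. The constants in step 4 of Algorithm 1 and step 2 of Algorithm 2 come from Hoeffding's inequality and will be conservative in moderate samples. The first constant is absent when $\beta=0$. The second can be changed without affecting coverage.

## 5 Appendix

### 5.1 Auxiliary Results

We use the following form of the inequality of Hoeffding (1963). If $T$ is a sum of independent terms whose squared range lengths sum to at most $2/N$, then
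$$
\Pr\{\pm(T-\mathbb ET)\ge x\}\le\exp(-Nx^2),\qquad x\ge0. \tag{6}
$$
At $x=\epsilon_N$, the bound equals $\alpha/N$.

For the first lemma, condition on $\mathcal G$ and define
$$
b(t)=\Pr\{S(1)=1,\ \xi>u(X),\ V(X,Y(1),\zeta)>t\}.
$$
Add an independent treated unit, indexed by $\circ$. Let $\widehat\theta^\circ$ be (3) with this unit included in the second sum and the denominators unchanged. Then
$$
\mathbb E\widehat\theta^\circ=\theta-\iota/N,\qquad \widehat\theta\le\widehat\theta^\circ+1/N. \tag{7}
$$

**Lemma 1 (Rank bound with an estimated budget).** $\mathbb E\,b(\widehat t)\le\mathbb E(\widehat\theta^\circ)_+$.

*Proof.* Let $J^\circ=\lfloor(N_1+1)(\widehat\theta^\circ)_+\rfloor$, which is symmetric in the $N_1+1$ treated units. Call one of these units *extreme* if it is retained and at most $J^\circ$ retained scores, including its own, are at least as large as its score. There are at most $J^\circ$ extreme units, as one sees by considering an extreme unit with the smallest score. By exchangeability, unit $\circ$ is extreme with probability at most $\mathbb EJ^\circ/(N_1+1)\le\mathbb E(\widehat\theta^\circ)_+$.

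If unit $\circ$ is retained, it is selected and contributes zero to (3), so $J^\circ=J$. It is therefore extreme exactly when it is retained and $V_\circ>\widehat t$. This event has probability $\mathbb E\,b(\widehat t)$. ∎

**Lemma 2 (Pointwise minimization).** *Fix $\lambda>0$, $\beta\in[0,\alpha]$, numbers $s_0,s_1\in[0,1]$, and an integrable $f\ge0$ on $\mathcal Y$. Over $u\in[0,1]$ and $c:\mathcal Y\to[0,1]$, the expression*
$$
s_0\Big(u+\lambda\int c\,d\Lambda\Big)+\int(1-u-c)_+f\,d\Lambda+(1-s_1)(\beta-u)_+ \tag{8}
$$
*is minimized by (5). Its minimum is*
$$
\min(s_0,K_\lambda)+\beta\min\{(s_0-K_\lambda)_+,1-s_1\},
$$
*and the minimizer (5) satisfies $u+\lambda\int c\,d\Lambda\le1$.*

*Proof.* For fixed $u$ and $y$, the minimum of $\lambda s_0c+(1-u-c)_+f$ is $(1-u)\min(\lambda s_0,f)$. It is attained at $c=(1-u)\mathbf 1\{f>\lambda s_0\}$. What remains is
$$
s_0u+(1-u)K_\lambda+(1-s_1)(\beta-u)_+ .
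$$
This function has slope $s_0+s_1-1-K_\lambda$ below $\beta$ and slope $s_0-K_\lambda$ above $\beta$. That gives the minimizer and the minimum.

If $u=1$, then $c=0$. If $u<1$, then $\lambda s_0\Lambda\{f>\lambda s_0\}\le K_\lambda<s_0$, so $\lambda\int c\,d\Lambda\le1-u$. ∎

### 5.2 Proofs

**Proof of Proposition 1.** Put $m_\beta=S(1)\{1-c(X,Y(1))\}+\{1-S(1)\}\beta$. Pointwise,
$$
S(0)S(1)(1-\alpha-c)=S(0)(m_\beta-\alpha)+(\alpha-\beta)S(0)\{1-S(1)\}, \tag{9}
$$
and $S(0)m_\beta\le S(0)u+(m_\beta-u)_+$. Taking expectations under any law in $\mathcal I_\gamma$ gives $R(c)\le\Psi(\beta,u,c)$.

For the converse, let $Z=(X,S(1),S(1)Y(1))$. Let $\Phi$ contain the functions $\phi(Z)\in[0,1]$ with $\mathbb E[\phi\mid X]=s_0(X)$. Define
$$
\rho(\phi)=\mathbb E[\phi S(1)(1-\alpha-c)],\qquad \chi(\phi)=\mathbb E[\phi\{1-S(1)\}]-\gamma p_0 .
$$
Given $Z$, draw $S(0)\sim\mathrm{Bernoulli}(\phi(Z))$. Independently draw $Y(0)$ from the selected-control outcome law at $X$. If $\chi(\phi)\le0$, the resulting law lies in $\mathcal I_\gamma$, has the stated independence, and has objective value $\rho(\phi)$.

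The set $\Phi$ is convex and weakly compact in $L^2$, and $\rho$ and $\chi$ are continuous and affine. The minimax theorem (Sion, 1958) gives
$$
\max_{\chi(\phi)\le0}\rho(\phi)=\inf_{\mu\ge0}g(\mu),\qquad g(\mu)=\max_{\phi\in\Phi}\{\rho(\phi)-\mu\chi(\phi)\}.
$$
For $\beta\in[0,\alpha]$, identity (9) gives $g(\alpha-\beta)=\max_\phi\mathbb E[\phi m_\beta]-\alpha_\beta p_0$. Let
$$
u(x)=\inf\{v\in[0,1]:\Pr(m_\beta>v\mid X=x)\le s_0(x)\}.
$$
Then $\Pr(m_\beta>u\mid X)\le s_0\le\Pr(m_\beta\ge u\mid X)$. Hence some $\phi\in\Phi$ equals one on $\{m_\beta>u\}$ and zero on $\{m_\beta<u\}$. It attains equality in $\phi m_\beta\le\phi u+(m_\beta-u)_+$, so $g(\alpha-\beta)=\Psi(\beta,u,c)$.

It remains to exclude $\mu>\alpha$. When $\beta=0$, units with $S(1)=0$ have the smallest possible value $m_0=0$. On the tie set, assign mass to them last. The resulting maximizer $\phi_0$ has $\chi(\phi_0)=\mathbb E(s_0-s_1)_+-\gamma p_0$, which is nonpositive by Assumption 2. Thus $g(\mu)\ge\rho(\phi_0)-\mu\chi(\phi_0)\ge g(\alpha)$ for $\mu>\alpha$. The continuous function $g$ therefore attains its infimum on $[0,\alpha]$, which proves equality.

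If $\gamma=0$, then $\Psi$ is nondecreasing in $\beta$, so $\beta=0$ suffices. ∎

**Proof of Theorem 1.** Condition on $\mathcal G$. Let $\rho$ be the left side of (1), and let $F=\{\widehat\theta\ge\eta\}$. Given the calibration data, the set (4) corresponds to the rule $c_{\widehat t}$, where
$$
c_t(x,y)=\{1-u(x)\}\Pr\{V(x,y,\zeta)\le t\}.
$$
Proposition 1 gives
$$
R(c_{\widehat t})\le\Psi(\beta,u,c_{\widehat t})=b(\widehat t)-\theta. \tag{10}
$$

*Case 1: $\beta=0$.* Let $a=\mathbb E[S(0)u(X)]$, so that $\theta=\alpha_0p_0-a$. On $F^c$, the output is $\mathcal Y$ and the conditional value of (1) is $-\alpha\Pr(\mathcal A)\le-\alpha_0p_0$. In this case $\widehat\theta^\circ=\widehat\theta$, so (10) and Lemma 1 yield
$$
\rho\le\mathbb E\widehat\theta_++a\Pr(F)-\alpha_0p_0. \tag{11}
$$
Let $\widehat p_0$ and $\widehat a$ be the averages of $S_i$ and $S_iu(X_i)$ over $I_0$. Put $T=\alpha_0\widehat p_0-\widehat a=\widehat\theta+\iota/N$.

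For $i\in I_0$, obtain $\widehat\theta^{(i)}$ by replacing the summand $S_i\{\alpha_0-u(X_i)\}$ in (3) with its upper bound $\alpha_0$. Then $\widehat\theta^{(i)}\ge\widehat\theta$, and $\widehat\theta^{(i)}$ is independent of unit $i$. If $S_iu(X_i)>0$, then $\iota=1$ and $\widehat\theta^{(i)}=\widehat\theta+u(X_i)/N_0\le T$. Therefore
$$
a\Pr(F)\le\mathbb E\big[S_iu(X_i)\mathbf 1\{\widehat\theta^{(i)}\ge0\}\big]\le\mathbb E\big[S_iu(X_i)\mathbf 1\{T\ge0\}\big].
$$
Average over $i$ and use $\widehat\theta_+\le T\mathbf 1\{T\ge0\}$. This gives
$$
\mathbb E\widehat\theta_++a\Pr(F)\le\mathbb E\big[(T+\widehat a)\mathbf 1\{T\ge0\}\big]\le\alpha_0\mathbb E\widehat p_0=\alpha_0p_0 .
$$
By (11), $\rho\le0$.

*Case 2: $\beta>0$ and $\mathbb E\widehat\theta^\circ<\epsilon_N$.* The summands of $\widehat\theta^\circ$ satisfy the range condition for (6). By (7), the event $F$ implies $\widehat\theta^\circ\ge2\epsilon_N$, so $\Pr(F)\le\alpha/N$. A miss requires $F$, which is independent of the target. Miscoverage given $\mathcal A$ is therefore at most $\alpha$.

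*Case 3: $\beta>0$ and $\mathbb E\widehat\theta^\circ\ge\epsilon_N$.* By (6),
$$
\mathbb E(-\widehat\theta^\circ)_+\le\int_0^\infty\exp\{-N(\epsilon_N+x)^2\}\,dx\le\frac\alpha N\int_0^\infty\exp(-x^2)\,dx\le\frac1N .
$$
Together with (7), this gives $\mathbb E(\widehat\theta^\circ)_+\le\theta$. The output always contains the set (4). Hence (10) and Lemma 1 give $\rho\le\mathbb E\,b(\widehat t)-\theta\le0$.

Finally, the two coverage events in the theorem are identical. ∎

**Proof of Proposition 2.** (i) The proof of Theorem 1 in Lee (2026) bounds miscoverage, given the training data and selection indicators, by $\alpha\widehat\pi/\pi$. The counts $M_0$ and $M_1$ are independent binomials, and
$$
\mathbb E\frac{N_1+1}{M_1+1}=\frac{1-(1-p_1)^{N_1+1}}{p_1}.
$$
Thus $\mathbb E\widehat\pi\le\mathbb E\widetilde\pi\le\pi$.

(ii) The Clopper–Pearson share is $\min(1,p_{0,L}/p_{1,U})$. Here $p_{0,L}$ is the $\delta_0$ quantile of $\mathrm{Beta}(M_0,N_0-M_0+1)$, or zero if $M_0=0$. Similarly, $p_{1,U}$ is the $1-\delta_1$ quantile of $\mathrm{Beta}(M_1+1,N_1-M_1)$, or one if $M_1=N_1$.

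These Beta densities are log-concave. A log-concave density puts mass at least $1/e>1/3$ on each side of its mean (Lovász and Vempala, 2007). Hence $p_{0,L}\le M_0/(N_0+1)$ and $p_{1,U}\ge(M_1+1)/(N_1+1)$, which proves the claim.

(iii) Let $\bar F(v)=P(V>v)$. Set $U=p_1\bar F(V)$ if $S(1)=1$, and otherwise draw $U$ uniformly on $(p_1,1)$. Then $U$ is uniform on $(0,1)$. Define $S(0)=\mathbf 1\{U\le p_0\}$, which gives a monotone law with the required rates.

Here $J\le N_1$, and $J$ depends only on the controls. Let $B$ be the $J$th smallest treated calibration value of $U$, with $B=0$ if $J=0$. The miscoverage is $\mathbb E\min(B,p_0)/p_0$. Given $J$, the variable $B$ has mean $\bar B=J/(N_1+1)$ and variance at most $\bar B/N$. Also, $0\le\alpha M_0/N_0-\bar B\le1/N$.

We may assume $Np_0\ge1$, since the claim is otherwise trivial. Then
$$
\mathbb EB\ge\alpha p_0-\frac1N,\qquad \mathbb E(B-\alpha p_0)^2\le\frac{p_0}N+\frac{2p_0}N+\frac2{N^2}\le\frac{5p_0}N .
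$$
Since $(B-p_0)_+\le(B-\alpha p_0)^2/\{4(1-\alpha)p_0\}$, the miscoverage is at least
$$
\alpha-\frac1{Np_0}-\frac5{4(1-\alpha)Np_0}\ge\alpha-\frac3{(1-\alpha)Np_0}. \qquad\blacksquare
$$

**Proof of Theorem 2.** (i) The quantity $\lambda p_0L+\Psi$ is the expectation of (8) minus $\alpha_\beta p_0$. By Lemma 2, its minimum for fixed $\beta$ is attained at $r_{\lambda,\beta}$ and equals
$$
\mathbb E\min(s_0,K_\lambda)-\alpha p_0+(\alpha-\beta)\gamma p_0+\beta\,\mathbb E\min\{(s_0-K_\lambda)_+,1-s_1\}.
$$
This is affine in $\beta$, and the smaller of its two endpoint values is $G(\lambda)$. Because $L\ge0$, the function $G$ is nondecreasing.

As $\lambda\downarrow0$, dominated convergence gives $K_\lambda\to0$. The identity $s_0-\min(s_0,1-s_1)=(s_0+s_1-1)_+$ then gives $G(0+)=-\alpha\kappa$. In particular, some triple has $L<\infty$ and $\Psi<0$.

By Proposition 1, $p_0L^*$ is the value of the convex program $\inf\{p_0L:\Psi\le0\}$. It is finite, and
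$$
G(\lambda)\le\lambda p_0L^*\qquad\text{for all }\lambda>0. \tag{12}
$$
Since a strictly feasible triple exists, Lagrange duality (Luenberger, 1969, Chapter 8) gives $\mu\ge0$ with $p_0L^*=\inf(p_0L+\mu\Psi)$. The infimum runs over triples with finite $L$. If $\mu>0$, equality holds in (12) at $\lambda=1/\mu$. If $\mu=0$, the rule $c=0$ shows that $L^*=0$. In that case $G(\lambda)/\lambda\to0$ as $\lambda\to\infty$, because $G$ is bounded.

(ii) Let $\widehat c(x,y)$ be the probability that the procedure includes $y$ at $x$. Here we average over the target's random numbers and over the selected-control law of $Y(0)$ at $x$. Then $L(\widehat C)=L(\widehat c)$, and $\widehat c$ has the same distribution throughout $\mathcal I_\gamma$. Validity at the conditionally independent laws of Proposition 1 gives $R(\mathbb E\widehat c)\le0$.

Let $F=\{L(\widehat c)\le1/\lambda\}$ and $\bar c=\mathbb E[\widehat c\,\mathbf 1_F]$. Since $\mathbb E\widehat c\le\bar c+\Pr(F^c)$, we have $R(\bar c)\le p_0\Pr(F^c)$. Part (i), Proposition 1, and Tonelli's theorem give
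$$
G(\lambda)\le\lambda p_0L(\bar c)+R(\bar c)\le\lambda p_0\,\mathbb E\min\{L(\widehat C),1/\lambda\}.
$$
Taking the supremum over $\lambda$ gives $\mathbb EL(\widehat C)\ge L^*$. If $L(\widehat C_n)\le l+o_p(1)$, the truncated expectation has upper limit at most $l$ for each $\lambda$. Hence $l\ge L^*$. ∎

**Proof of Proposition 3.** (i) For $c=\mathbf 1_C$, we have $\Psi(0,u,c)=\mathbb E[us_0+(1-u)b_C]-\alpha p_0$. Minimize over $u$ and use $\Pr(\mathcal A)=p_0$.

(ii) Let $X\in\{0,1\}$ with $\Pr(X=1)=2\alpha/(1+\alpha)$. Set $S(1)=1$, $Y(0)=0$, $s_0(0)=1$, and $s_0(1)=1/2$. Let $Y(1)$ be uniform on $[0,w]$ given $X=0$, and uniform on $[0,1]$ given $X=1$. Then $\pi=1/(1+\alpha)$ and $\Pr(X=1\mid\mathcal A)=\alpha$. The sets $C(0)=[0,w]$ and $C(1)=\varnothing$ are valid by part (i), so $L^*\le w$.

Let $Q$ give probability $2\alpha$ to $X=1$ and have the same conditional outcome laws as $P$. Its density with respect to $P$ is $1/\pi$ at $X=1$ and at most one at $X=0$. Thus $Q\in\mathcal Q(P,\pi)$. Coverage $1-\alpha$ under $Q$ requires coverage at least $1/2$ at $X=1$, and hence expected length at least $1/2$ there. The expected size is at least $\alpha/2$. ∎

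**Proof of Theorem 3.** Condition on the fitting part. Write $\epsilon=\epsilon_N$ and $\mathcal L_\lambda=\lambda\ell+\Psi$. Since $N\ge2$, we have $1/N\le\epsilon$.

*Step 1: estimation error.* Suppose $u+\lambda\int c\,d\Lambda\le1$. Replacing $(s_0,s_1,f)$ by their estimates then changes (8) by at most
$$
|\widehat s_0-s_0|+2\int|\widehat f-f|\,d\Lambda .
$$
By Lemma 2, both the true and the estimated minimizers satisfy this condition. For each $(\lambda,\beta)$, the estimated triple therefore has $\mathcal L_\lambda$ at most $\mathcal L_\lambda(r_{\lambda,\beta})+4\mathcal E$.

*Step 2: tuning error.* There are $2N^2$ candidate triples. For each one, the contribution of a control to $\widehat\Psi$ or $\lambda_j\widehat\ell+\widehat\Psi$ lies in $[-\alpha_\beta,1-\alpha_\beta]$ before averaging. The contribution of a treated unit lies in $[0,1]$. By (6), all these statistics are within $2\epsilon$ of their means, except with probability at most $8N^2(\alpha/N)^4\le4/N$. Work on this event. Step 1 and Theorem 2(i) give, for every $j$,
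$$
\mathcal L_{\lambda_j}(r_j)\le G(\lambda_j)+4\mathcal E+4\epsilon. \tag{13}
$$

*Step 3: the selected triple.* If $\lambda_j\le\lambda_0$, then (13) implies
$$
\widehat\Psi(r_j)\le-\alpha\kappa/2+4\mathcal E+6\epsilon\le-7\epsilon .
$$
Hence the index $j$ chosen by Algorithm 2 exists, and $\lambda_j\ge\lambda_0-1/N\ge\lambda_0/2$.

If $j=N^2$, then $\Psi(r)\le-5\epsilon$, and Lemma 2 gives $L(c)\le1/N\le\epsilon$.

Otherwise let $\bar\Psi=\omega\Psi(r_j)+(1-\omega)\Psi(r_{j+1})$, which lies in $[-9\epsilon,-5\epsilon]$. Convexity gives $\Psi(r)\le-5\epsilon$. Since $\ell$ is linear and nonnegative, (13) and (12) give
$$
\lambda_j\ell(r)+\bar\Psi\le\omega\mathcal L_{\lambda_j}(r_j)+(1-\omega)\mathcal L_{\lambda_{j+1}}(r_{j+1})\le\lambda_{j+1}p_0L^*+4\mathcal E+4\epsilon .
$$
Thus $L(c)\le L^*+(\delta_N/p_0+L^*/N)/\lambda_j$.

In both cases, $\Psi(r)\le-5\epsilon$ and $L(c)$ satisfies the bound in the theorem.

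*Step 4: calibration.* In the notation of (10), the chosen score has $c_0=c$. Hence $\Psi(r)=b(0)-\theta$. Let $\widehat b$ be the number of retained positive scores divided by $N_1$. Then
$$
\mathbb E(\widehat\theta-\widehat b\mid\mathcal G)\ge-\Psi(r)-1/N\ge4\epsilon .
$$
Each treated unit contributes a term in $[-1/N_1,0]$ to $\widehat\theta-\widehat b$, so (6) applies. Except with probability $1/N$,
$$
\widehat\theta-\widehat b\ge3\epsilon\ge2\epsilon+1/N .
$$
On this event, $\widehat\theta\ge\eta$ and $J\ge N_1\widehat b+1$. The latter inequality gives $\widehat t\le0$. Therefore $L(\widehat C)=L(c_{\widehat t})\le L(c)$. The total failure probability is at most $5/N$. ∎

**Proof of Corollary 1.** *Upper bound.* Here $K_\lambda\le\lambda s_0$, so $G(\lambda)\le\lambda-\alpha\kappa$ and we may take $\lambda_0=\alpha\kappa_0/2$. All sizes are at most one, and $p_0\ge\kappa_0$. Apply Theorem 3, and bound $\Pr(\delta_N>\alpha\kappa/2)$ by Markov's inequality. This gives
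$$
\mathbb EL(\widehat C)-L^*\le C(\mathbb E\mathcal E+\epsilon_N),
$$
where $C$ depends only on $(\alpha,\kappa_0)$ and also absorbs the case $N<2/\lambda_0$.

Because $X$ is uniform, $s_0$ and $f$ are subdensities of the selected observations. Estimate them by histograms with cells of side $h$, and truncate $\widehat s_0$ at one. The $L^1$ bias is $O(h^\nu)$. By the Cauchy–Schwarz inequality over cells, the expected sampling error is $O\{(Nh^{q+1})^{-1/2}\}$. Taking $1/h=\lceil N^{1/(2\nu+q+1)}\rceil$ gives the stated rate, which dominates $\epsilon_N$.

*Lower bound.* We use Assouad's method (see Tsybakov, 2009). Let $n=6N$, $1/h=\lceil n^{1/(2\nu+q+1)}\rceil$, and $v=\min(\alpha,1-\alpha)/2$. Partition $[0,1]^{q+1}$ into cubes of side $h$. Let $\varphi_j$ be the function
$$
\varphi(x,y)=\sin(2\pi y)\prod_{k=1}^q\sin(\pi x_k)
$$
transported affinely to cube $j$ and set to zero elsewhere. In this display only, $\pi$ is the circle constant.

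For a sign vector $\sigma$, put $g_\sigma=\sum_j\sigma_j\varphi_j$ and $f_\sigma=1+Ag_\sigma$, where $A=ah^\nu$. Let $S(0)=S(1)=1$ and $Y(0)=0$. For a small constant $a\le v/2$, these laws belong to $\mathcal M$ and $f_\sigma\ge1/2$. Write $I=\int|\varphi|=\int|g_\sigma|$.

The rule $c_\sigma=1-\alpha+v\,\mathrm{sign}(g_\sigma)-vAI$ takes values in $[0,1]$ and satisfies $\int c_\sigma f_\sigma=1-\alpha$. Hence $L^*\le1-\alpha-vAI$ at every $\sigma$.

For a valid procedure, with $\widehat c$ as in the proof of Theorem 2,
$$
1-\alpha\le\mathbb E_\sigma L(\widehat C)+A\sum_j\sigma_j\,\mathbb E_\sigma\!\int\widehat c\,\varphi_j. \tag{14}
$$
If two sign vectors differ in one coordinate, the chi-squared divergence for one observation is at most $8A^2h^{q+1}$. This also bounds the Kullback–Leibler divergence. By Pinsker's inequality, the two sample laws are within total variation distance $2a\le v$.

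The variable $\int\widehat c\,\varphi_j$ has range length at most $\int|\varphi_j|$. Pairing sign vectors that differ at $j$ shows that the average of the $j$th summand in (14) is at most $(v/2)\int|\varphi_j|$. The average over $\sigma$ of $\mathbb E_\sigma L(\widehat C)-L^*$ is therefore at least $vAI/2$, which has the required order. ∎

**Proof of Proposition 4.** At a latent law $\mathsf P$, the left side of (1) has the form $\rho(\mathsf P)=\int g\,d\mathsf P^{\otimes(n+1)}$ for a fixed function with $|g|\le1$. Suppose $X$ is atomless under $\mathsf P$, and let $\mathsf P_T$ be the empirical law of $T$ independent draws from $\mathsf P$.

The $T$ covariate values are almost surely distinct. Under $\mathsf P_T$, both selection indicators are then functions of $X$. Thus $\mathsf P_T$ is conditionally monotone, and $\rho(\mathsf P_T)\le0$.

Sampling $n+1$ units from $\mathsf P_T$ repeats an index with probability at most $(n+1)^2/(2T)$. Given no repetition, and averaging over $\mathsf P_T$, these units have law $\mathsf P^{\otimes(n+1)}$. Hence
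$$
\rho(\mathsf P)\le\mathbb E\rho(\mathsf P_T)+\frac{(n+1)^2}{T}\le\frac{(n+1)^2}{T}.
$$
Let $T\to\infty$. ∎
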